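# One Half, Four Fifths or One: Black-Box Rates for Maximin Policy Learning with Multi-Stage Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

When the return of an intervention depends on a unit's principal stratum, policy values are often only partially identified. Without a margin condition, existing guarantees for the excess worst-case loss have order $\sqrt{d/n}+\delta^{1/2}$. Here $d$ is the VC dimension of the policy class, and $\delta$ bounds the squared Hellinger error of a black-box outcome model and the squared error of the propensity model. We determine how far this can be improved by a learner that knows $\delta$ and may leave the policy class. We assume finitely many outcomes, partially identified returns of both signs, no budget, and the never-treat or always-treat benchmark. For $d/n\le\delta\le1$, the minimax excess loss over the best policy in the class has order $\sqrt{d/n}+\delta^\theta$, and **$\theta$ is always $1/2$, $4/5$ or $1$**. In the six-strata model of engagement and action, only $1/2$ and $1$ occur, according to an explicit sign rule. Adding one monotone action allows $4/5$. For general polyhedral identification bounds, the possible exponents are exactly $1-1/(3\cdot2^j-1)$, $j=0,1,\dots,\infty$.

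## 1. Introduction

A platform that offers a coupon observes whether a customer claims it and whether the customer buys. The return of the offer also depends on what that customer would have done without it. Customers therefore fall into principal strata whose shares can be bounded but not identified.

The paper *A Minimax Approach for Optimal Intervention Policy Learning with Two-Stage Outcomes* (ICML 2026; henceforth TSO) studies this problem with six strata. It bounds the excess worst-case loss by a Rademacher term, a doubly robust product, and the regret of an auxiliary classifier. If the outcome model has squared error $\delta$, the plug-in classifier has regret $O(\sqrt\delta)$. A root-$n$ guarantee obtained this way requires a parametric outcome model.

We ask what the best possible dependence on $\delta$ is. Semiparametric theory suggests two candidates: first order, $\delta^{1/2}$, and second order, $\delta$. For principal strata there is exactly one more. Under the assumptions in the abstract, our contributions are as follows.

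- **An exact rate.** We prove matching upper and lower bounds. The exponent is determined by a *depth* that can be computed by linear programming.
- **A trichotomy.** For any number of outcome stages, $\theta\in\{1/2,4/5,1\}$. At fixed $d$, root-$n$ learning then requires Hellinger accuracy $n^{-1/2}$, $n^{-5/16}$ or $n^{-1/4}$, respectively.
- **The six-strata model.** We identify the returns for which TSO's first-order term is necessary and those for which it can be squared. For the oracle benchmark it is always necessary.
- **The fractional exponent.** It occurs under TSO's monotonicity assumption with one additional action. It cannot occur when all pairs of potential outcomes are admissible.

## 2. Related Work

Ben-Michael, Imai and Jiang (2024) introduced the classifier-based guarantee that TSO extends. D'Adamo (2023), Ben-Michael (2025), and Zhang, Luo and He (2026) improve on first-order nuisance error under margin conditions. We impose no such condition and prove lower bounds against all learners. Koch and Imai (2025) characterize when counterfactual losses are identified, whereas we classify the unidentified case.

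Our formulation follows the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024), whose rates for smooth functionals involve squares and products of errors. Foster and Krishnamurthy (2021) showed that log-loss guarantees can yield better decisions than squared-loss guarantees. To our knowledge, the exponents found here have not been identified before.

Several tools are borrowed. Turning a Hellinger modulus into an affine procedure by duality follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). Ji, Lei and Spector (2023) use dual solutions as valid linear lower bounds. Our depth is inspired by facial reduction (Borwein and Wolkowicz, 1981) and the iterated square roots of Sturm (2000). Our lower bound uses a second-moment form of soft covering (Wyner, 1975).

## 3. Preliminaries

### 3.1. Motivating Example

In TSO, the outcome is $O=(I,Y)$, recording a claim and a purchase. The restrictions are $I(0)=0$ and $Y(1)\ge Y(0)$. The six strata $(O(0),O(1))$ have returns $r_1,\dots,r_6$:

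| $l_1$ | $l_2$ | $l_3$ | $l_4$ | $l_5$ | $l_6$ |
|---|---|---|---|---|---|
| (00,00) | (00,01) | (01,01) | (00,10) | (00,11) | (01,11) |

Given covariates, let $p$ and $q$ be the probabilities of 01 and 11 under treatment, and let $m$ be that of 01 under control. The expected return is an identified linear term plus $s$ times the share of $l_2$, where $s=r_2-r_3-r_5+r_6$. By TSO's Lemma 4.1, this share ranges over

$$[(p-m)_+,\ p-(m-q)_+].\tag{1}$$

Throughout, $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

### 3.2. Notations and Assumptions

We observe $n$ independent copies of $(X,T,O)$ under strong ignorability. We take $X\in[0,1]$, which represents any uncountable standard Borel space. Control and treated outcomes lie in finite sets $\mathcal O_0$ and $\mathcal O_1$, regarded as disjoint. The vector $\mu(x)=(\mu_0(x),\mu_1(x))$ collects their conditional distributions.

A **strata model** specifies admissible pairs $(a,b)\in\mathcal O_0\times\mathcal O_1$ and returns $r_{ab}$. We identify a stratum with the vector $[a,b]=\mathbf 1_a+\mathbf 1_b$. Then $\mu(x)$ lies in the convex hull $M$ of the strata, and the sharp lower bound on the return is

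$$L(\mu)=\min\Big\{\sum z_{ab}r_{ab}:\ z\ge0,\ \sum z_{ab}[a,b]=\mu\Big\}.$$

Let $U$ be the corresponding maximum. More generally, a **polyhedral model** is any polytope $M$ of pairs of distributions together with a maximum $L$ of finitely many affine functions.

**Assumption 3.1 (Nondegeneracy).** On $M$, the function $L$ is not affine and takes both strictly positive and strictly negative values.

We maintain this assumption throughout. For six strata, it means that $s\ne0$ and that the returns have both signs.

Write $H^2(x,y)=\sum_o(\sqrt{x_o}-\sqrt{y_o})^2$ and $\chi^2(x,y)=\sum_o(x_o-y_o)^2/y_o$. The learner receives fixed estimates $\hat\mu$ and $\hat e$ of $\mu$ and the propensity score $e$, for example from a separate sample.

**Assumption 3.2 (Overlap and accuracy).** For a fixed $\eta\in(0,1/2]$, both $e$ and $\hat e$ take values in $[\eta,1-\eta]$. For a known $\delta$,

$$\mathbb E H^2(\mu(X),\hat\mu(X))\le\delta,\qquad \mathbb E(\hat e(X)-e(X))^2\le\delta.$$

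Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the model and $\eta$.

### 3.3. Policy Evaluation

For a deterministic policy $\pi$ and benchmark $\psi$, the worst-case value loss is

$$R_{\sup}(\pi,\psi)=C_\psi-\mathbb E[\pi(X)Q(\mu(X))].$$

Here $Q=L$ for never-treat, $Q=U$ for always-treat, and $Q=U_+-L_-$ for the oracle. The substitution $(r,\pi)\mapsto(-r,1-\pi)$ turns always-treat into never-treat. We therefore take $Q=L$ unless stated otherwise.

Let $\Pi$ be a countable class of VC dimension $d$ that contains both constant policies. The proof of TSO's Theorem 5.1 compares the learned policy with a member of $\Pi$, and we use that comparator:

$$\mathfrak M(n,\delta)=\inf_{\hat\pi}\ \sup\ \mathbb E\Big[R_{\sup}(\hat\pi,\psi)-\inf_{\pi\in\Pi}R_{\sup}(\pi,\psi)\Big].$$

The supremum is over data laws and estimates satisfying Assumption 3.2. The learner may use a random seed and may return any deterministic policy.

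## 4. The Minimax Exponent

Data reveal averages of $\mu(X)$, but can miss fine variation that the outcome model does not capture. Since $L$ is convex, this variation can make treatment worthwhile even when $L$ is nonpositive at the average. This section measures that effect.

### 4.1. Walls and Depth

Extend $L$ homogeneously to the cone $\mathcal C$ generated by $M$. Interiors are taken within the span of $\mathcal C$. Write $L=\max_{\ell\in\mathcal L}\ell$, keeping the distinct linear pieces whose cells $\Delta_\ell=\{\mu\in\mathcal C:L(\mu)=\ell(\mu)\}$ have full dimension.

A *wall* is an ordered pair $(\ell,\ell')$ for which $W=\Delta_\ell\cap\Delta_{\ell'}$ has codimension one. For each wall, put

$$g=\ell-\ell',\qquad Z=\Delta_\ell\cap\{\ell=0\},\qquad K=\mathcal C\cap\{g\le0\}.$$

Thus $Z$ is part of the decision boundary and $K$ is the far side of the wall. The wall is *active* if $Z$ meets the interior of $\mathcal C$. Assumption 3.1 guarantees an active wall.

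For a set $S$ of outcomes, define the polyhedral cone

$$\mathcal P(S)=\{(u,y)\in Z\times K:\ u_o=y_o\text{ for all }o\notin S\}.$$

Set $S_{-1}=\emptyset$. Let $S_{k+1}$ be the union of the supports of $u+y$ over $(u,y)\in\mathcal P(S_k)$. These sets increase, and $S_0$ is the support of $Z\cap K$.

**Definition 4.1.** The depth of a wall is the least $k\ge0$ such that some $(u,y)\in\mathcal P(S_k)$ has $g(y)<0$, or $\infty$ if there is none. The depth $j$ of the model is the least depth of an active wall. Its exponent is

$$\theta=\theta_j=1-\frac1{3\cdot2^j-1}\in\Big\{\frac12,\frac45,\frac{10}{11},\dots,1\Big\}.$$

### 4.2. The Value of Hidden Heterogeneity

A *prior* is a finitely supported random element $\mu$ of $M$. Its dispersion is $D=\mathbb EH^2(\mu,\mathbb E\mu)$.

**Theorem 4.2.** In a polyhedral model:

(a) Every prior with $L(\mathbb E\mu)\le0$ satisfies $\mathbb EL(\mu)\lesssim D^\theta$.

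(b) For every $\delta\in(0,1]$, some prior satisfies $L(\mathbb E\mu)=0$, $\mathbb E\chi^2(\mu,\mathbb E\mu)\le\delta$ and $\mathbb EL(\mu)\gtrsim\delta^\theta$.

**Theorem 4.3 (Trichotomy).** Every strata model has $\theta\in\{1/2,4/5,1\}$. If all pairs of outcomes are admissible, or if no return is zero, then $\theta\in\{1/2,1\}$.

The proofs are in Appendix A.

## 5. Policy Learning from Data

### 5.1. Linear Scores

We bound $L$ below by a linear function and above by a multiple of that same function.

**Lemma 5.1.** For every $\delta\in(0,1]$ and pair of distributions $\bar\mu$, there are $\gamma\in[0,C]$ and $f\in\operatorname{conv}\mathcal L$ such that, for all $\mu\in M$,

$$f(\mu)\le L(\mu)\le\gamma f(\mu)+C\delta^\theta\{1+H^2(\mu,\bar\mu)/\delta\}.$$

Linear functions can be estimated with TSO's doubly robust scores. Fix an extension of each $\ell\in\mathcal L$ to the ambient space. With $\hat e_1=\hat e$ and $\hat e_0=1-\hat e$, let $\mu_i^{\rm DR}$ have blocks

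$$\hat\mu_t(X_i)+\frac{\mathbb I\{T_i=t\}}{\hat e_t(X_i)}\{\mathbf 1_{O_i}-\hat\mu_t(X_i)\},\qquad t=0,1.$$

### 5.2. Learning the Policy

**Algorithm 1.**

1. Round $\hat\mu(x)$ to a point $\bar\mu(x)$ of a finite $\sqrt\delta$-net in the metric $H$. Obtain $(\gamma_x,f_x)$ from Lemma 5.1, and put $G=\{x:\gamma_x\ge1/2\}$.
2. Choose $\hat q\in\operatorname{conv}\Pi$ to maximize
$$\sum_{i:X_i\in G}f_{X_i}(\mu_i^{\rm DR})\int_0^{q(X_i)}\frac{\gamma_{X_i}}{1-t+\gamma_{X_i}t}\,dt.$$
3. Set $\hat\alpha(x)=\gamma_x\hat q(x)/\{1-\hat q(x)+\gamma_x\hat q(x)\}$ on $G$, and $\hat\alpha(x)=0$ elsewhere.
4. Draw one uniform $\xi\in[0,1]$ and return $\hat\pi(x)=\mathbb I\{\xi<\hat\alpha(x)\}$.

The maximum exists because the restriction of $\operatorname{conv}\Pi$ to the sample is a polytope.

### 5.3. Excess Worst-case Value Loss

**Theorem 5.2.** In a polyhedral model, Algorithm 1 has expected excess loss $O(\mathcal R_n(\Pi)+\delta^\theta)$ for $\delta\in(0,1]$, where $\mathcal R_n$ is the Rademacher complexity. For $d/n\le\delta\le1$,

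$$\mathfrak M(n,\delta)\asymp\sqrt{d/n}+\delta^\theta.$$

The lower bound holds even when $e=\hat e=1/2$ and $\mathbb E\chi^2(\mu(X),\hat\mu(X))\le\delta$.

Since $H^2\le\mathrm{KL}\le\chi^2$, the rate is unchanged if $\delta$ bounds the outcome model's excess log loss, summed over the two arms. In general, improving on first order requires leaving $\Pi$.

**Proposition 5.3.** Let $\Pi$ consist of the two constant policies. In every polyhedral model, for all $n$ and $\delta\in(0,1]$, a learner that returns a member of $\Pi$ has worst-case expected excess loss $\gtrsim\sqrt\delta$.

The proofs are in Appendix B.

## 6. Examples

The proofs for this section are in Appendix C.

### 6.1. Two-Stage Outcomes

**Theorem 6.1.** Consider the six strata, with $s\ne0$ and returns of both signs.

(a) Take never-treat with $s>0$, or always-treat with $s<0$. Then $\theta=1/2$ if $r_1,r_3,r_4,r_5$ include both a positive and a negative number, or if $r_3=r_1r_4r_5=0$. Otherwise $\theta=1$.

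(b) In the other two cases, the same rule holds with $(r_6,r_2)$ in place of $(r_3,r_5)$.

(c) For the oracle benchmark, $\mathfrak M(n,\delta)\asymp\sqrt\delta$ for all $n$ and $\delta\in(0,1]$.

For the returns $(0,1.4,0,0,0.6,-0.6)$ in TSO's Table 4, first order is optimal under all three benchmarks. Suppose instead that every offer costs $c\in(0,1)$ and only $l_2$ yields a unit benefit. Then the never-treat term improves from $\sqrt\delta$ to $\delta$.

### 6.2. One More Action

Let $O=(I,Y,Y')$ be binary, with $I(0)=0$, $Y(1)\ge Y(0)$ and $Y'(1)\ge Y'(0)$. There are 18 strata. Assign the following returns, with dashes marking inadmissible pairs.

| $O(0)\backslash O(1)$ | 000 | 100 | 010 | 110 | 001 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|
| 000 | 1 | 1 | 3 | 1 | 1 | 1 | 3 | 3 |
| 010 | – | – | 0 | −1 | – | – | 1 | 1 |
| 001 | – | – | – | – | 0 | 0 | 2 | 2 |
| 011 | – | – | – | – | – | – | 0 | 0 |

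**Theorem 6.2.** This model has depth one. Under the never-treat benchmark, $\mathfrak M(n,\delta)\asymp\sqrt{d/n}+\delta^{4/5}$ for $d/n\le\delta\le1$.

In the least favorable population, some outcomes have probability of order $\rho$. They can move by $\rho^{3/2}$ at squared Hellinger cost $\rho^2$. A subgroup of size $\rho^{1/2}$ uses this movement to cross the wall. The hidden value is $\rho^2$, while the model error is only $\rho^{5/2}$.

### 6.3. General Polyhedral Bounds

**Theorem 6.3.** Every depth $j\in\{0,1,\dots,\infty\}$ occurs in some polyhedral model.

The trichotomy is thus a property of principal strata with two arms. It fails for general conditional linear programs.

## 7. Conclusion

Under the never-treat and always-treat benchmarks, a black-box outcome model's error enters policy learning over principal strata at one of three orders. The six-strata model exhibits two of them, and one more monotone action produces the third.

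The results have limitations. The exponent $4/5$ requires some returns to be exactly zero, and constants are not uniform over returns. The learner needs $\delta$, and we do not claim that it is computationally efficient. Budgets and smoothness assumptions are not covered, and the oracle benchmark is settled only for six strata.

## A. Proofs in Section 4

### A.1. Tools

We use Hoffman's (1952) bound: the distance from $x$ to a fixed nonempty polyhedron $\{Ax\le b\}$ is at most $C\|(Ax-b)_+\|$.

Both $H^2$ and $\chi^2$ are jointly convex, and $\|x-y\|\lesssim H(x,y)$ for pairs of distributions. For every prior and every $\bar\mu$,

$$D\le2\,\mathbb EH^2(\mu,\bar\mu).\tag{2}$$

Indeed, for $V=\sqrt{\mu_o}$ we have $\mathbb E(V-\sqrt{\mathbb EV^2})^2\le2\operatorname{Var}V\le2\mathbb E(V-\sqrt{\bar\mu_o})^2$.

Fix an interior point $\nu\in M$ with $L(\nu)<0$. *Shrinking* a prior by $\lambda$ replaces $\mu$ with $(1-\lambda)\mu+\lambda\nu$. This increases neither $D$ nor $\mathbb E\chi^2(\mu,\mathbb E\mu)$, and it changes $\mathbb EL$ by $O(\lambda)$.

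We need two facts about walls. First, removing redundant inequalities shows that $\Delta_\ell$ is cut out of $\mathcal C$ by its walls. Second, the relative interior $\operatorname{ri}W$ lies in the interior of $\mathcal C$. Otherwise a supporting hyperplane of $\mathcal C$ would contain $W$ and so equal $\{g=0\}$, although $g$ takes both signs on $\mathcal C$.

**Lemma A.1.** Suppose a wall has depth $i\ge1$. There is a sign $\sigma$ with $\sigma\ell>0$ on $\operatorname{ri}W$. Moreover, if $0\le k<i$ and $x\in\Delta_\ell$, $y\in W$ agree outside $S_k$, then $\sigma\ell(x)\ge0$.

*Proof.* If $\ell$ vanished somewhere on $\operatorname{ri}W$, then $Z\cap K$ would contain an interior point of $\mathcal C$. All of $\mathcal C$ would be supported in $S_0$, and any pair $(0,y)$ with $g(y)<0$ would give depth zero. So $\sigma$ exists.

Suppose $\sigma\ell(x)<0$. Then $x\notin W$, so $g(x)>0$. Scale $z\in\operatorname{ri}W$ so that $u=x+z\in Z$. Since $y+z$ is interior, the pair $((1-\lambda)u,\ y+z-\lambda u)$ belongs to $\mathcal P(S_k)$ for small $\lambda>0$. Its second component has $g=-\lambda g(x)<0$, contradicting $k<i$. ∎

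**Lemma A.2.** If $g$ can be written on $\mathcal C$ using only coordinates outside $S_0$, the wall has infinite depth.

*Proof.* For $(u,y)\in\mathcal P(S_0)$, we have $0\le g(u)=g(y)\le0$. Hence $u\in Z\cap K$, so both $u$ and $y$ are supported in $S_0$. Thus $S_1=S_0$, and $g(y)=0$ at every step. ∎

### A.2. Proof of Theorem 4.2(a)

If $j=0$, Lipschitz continuity gives $\mathbb EL\lesssim\mathbb E\|\mu-\mathbb E\mu\|\lesssim\sqrt D$. Assume $j\ge1$ and $\tau=\mathbb EL>0$.

**Step 1: reduction.** We show that it suffices to treat priors with at most $N=|\mathcal L|$ atoms whose mean is an interior zero of $L$.

An arbitrarily small shrinkage makes all atoms interior. Assign each atom to a cell containing it, and merge the atoms of each cell into their mean. This preserves $\tau$ and does not increase $D$. Some atom now contributes at least $\tau/N$.

Decrease the other weights continuously to zero, beginning with the atoms where $L<0$. The weighted sum of the values of $L$ stays at least $\tau/N$. The value of $L$ at the weighted mean starts nonpositive and ends positive, so we can stop when it is zero.

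Let $\lambda\le1$ be the remaining weight. After normalization, the prior has $\mathbb EL\ge\tau/(N\lambda)$ and, by (2), dispersion at most $2D/\lambda$. The claim for this prior implies $\tau\lesssim\lambda^{1-\theta}D^\theta\le D^\theta$.

**Step 2: selecting a wall.** Let the mean $u$ be an interior zero of $L$, and choose $\ell$ with $u\in\Delta_\ell$. Then $\tau=\mathbb E(L-\ell)(\mu)$, and every wall $(\ell,\ell')$ is active.

By Hoffman's bound, $L-\ell$ is at most a constant times the sum of $g_-$ over these walls. Hence there are a wall and an atom $y$, of weight $w$, such that $\varepsilon=\tau/w$ satisfies

$$c\varepsilon\le-g(y)\le(L-\ell)(y)\le\varepsilon.$$

Let $i\ge j$ be the depth of this wall and put $\rho=H(u,y)>0$. Then $w\rho^2\le D$.

**Step 3: iterating.** Put $m_k=\sum_{o\notin S_k}(u_o+y_o)$. Cauchy–Schwarz gives $\sum_{o\notin S_k}|u_o-y_o|\le\rho\sqrt{2m_k}$. So $(u,y)\in Z\times K$ is within $C\rho\sqrt{m_k}$ of $\mathcal P(S_k)$.

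On that cone, the mass outside $S_{k+1}$ vanishes. If $k<i$, then $g$ also vanishes on the second component. Therefore

$$m_{k+1}\lesssim\rho\sqrt{m_k}\quad(k\ge-1),\qquad \varepsilon\lesssim\rho\sqrt{m_k}\quad(k<i).\tag{3}$$

If $i=\infty$, choose $k$ with $S_{k+1}=S_k$. Then $m_k\lesssim\rho^2$, so $\tau\lesssim w\rho^2\le D$. Since $D\le4$, this proves the claim.

**Step 4: bounding the weight.** Suppose $i<\infty$ and set $B=\rho\sqrt{m_{i-1}}$, so that $\varepsilon\lesssim B$. Let $x=u-wy\in\mathcal C$. Sublinearity gives $(L-\ell)(x)\le\tau\le\varepsilon$. By Hoffman's bound, there are $x'\in\Delta_\ell$ and $y'\in W$ within $C\varepsilon$ of $x$ and $y$.

Since $x-(1-w)y=u-y$, the vectors $x'$ and $(1-w)y'$ differ by $O(B)$ outside $S_{i-1}$. They are thus within $O(B)$ of a pair covered by Lemma A.1. It follows that $-\sigma\ell(x)\lesssim B$. As $\ell(x)=-w\ell(y)$, we obtain $w\sigma\ell(y')\lesssim B$.

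On $W$, the function $\sigma\ell$ is nonnegative and its zero set is $Z\cap K$. Checking the finitely many generators of $W$ shows that the mass of $y'$ outside $S_0$ is $O(\sigma\ell(y'))$. Using $u_o\le2y_o+2(\sqrt{u_o}-\sqrt{y_o})^2$, we get $m_0\lesssim\sigma\ell(y')+\varepsilon+\rho^2$. Hence

$$wm_0\lesssim B+w\rho^2.\tag{4}$$

**Step 5: combining the bounds.** Put $R=\max(1,m_0/\rho^2)$ and $\beta=2^{-i}$. By (3), $B\lesssim\rho^2R^\beta$ and $\rho\lesssim1/R$. By (4), $w\lesssim R^{\beta-1}$. Since $\tau\lesssim w\rho^2R^\beta$,

$$\tau\lesssim DR^\beta\qquad\text{and}\qquad\tau\lesssim R^{2\beta-3}.$$

Raise these inequalities to the powers $3-2\beta$ and $\beta$, and multiply. This gives $\tau^{3-\beta}\lesssim D^{3-2\beta}$, that is, $\tau\lesssim D^{\theta_i}\lesssim D^{\theta_j}$. ∎

### A.3. Proof of Theorem 4.2(b)

Take an active wall of depth $j$. Suppose $u\in Z\cap M$, $y\in M$, $0<w\le1/2$ and $u-wy\in\mathcal C$. Put weight $w$ on $y$ and the rest on $(u-wy)/(1-w)$. This prior has mean $u$, and

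$$\mathbb EL=\mathbb E(L-\ell)\ge-wg(y),\qquad \mathbb E\chi^2(\mu,u)=\frac{w}{1-w}\chi^2(y,u).\tag{5}$$

If $j=\infty$, fix an interior $u$ and a point $y$ with $g(y)<0$, and take $w=c\delta$.

Suppose $j<\infty$. Lemma A.2 gives $S_0\ne\emptyset$, so some $u^*\in Z\cap K\cap M$ has support $S_0$. For $0\le k\le j$, choose $(u^k,y^k)\in\mathcal P(S_k)$ such that $u^k+y^k$ has support $S_{k+1}$ for $k<j$, and $g(y^j)<0$.

Adding multiples of $u^*$ lets us assume that $u^k$ and $y^k$ have equal mass. Adding a small interior element of $Z$ to both $u^j$ and $y^j$ lets us assume that $u^j$ is interior.

For $\rho\in(0,1]$, put $a_k=\rho^{2-2^{-k}}$. Then $a_{-1}=1$, $a_0=\rho$ and $a_k^2=\rho^2a_{k-1}$. Define

$$u=u^*+\sum_{k=0}^ja_ku^k,\qquad y=u^*+\sum_{k=0}^ja_ky^k,\qquad w=ca_j/\rho.$$

We have $u\in Z$ and $-g(y)\gtrsim a_j$. For small $c$, we also have $u-wy\in\mathcal C$, because the interior vector $a_ju^j$ absorbs $w\sum a_ky^k=O(ca_j)$.

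For $k<j$, the vector $u^k$ is positive on $S_{k+1}\setminus S_k$, where it equals $y^k$. Therefore $u_o\gtrsim a_{k-1}$ on $S_k$ for every $k\le j$. Since $y^k-u^k$ is supported in $S_k$,

$$\chi^2(y,u)\lesssim\sum_{k=0}^ja_k^2/a_{k-1}\lesssim\rho^2.$$

Normalizing $u$ and $y$ to lie in $M$ changes only constants. By (5), $\mathbb EL\gtrsim\rho^{3-2^{1-j}}$ and $\mathbb E\chi^2\lesssim\rho^{3-2^{-j}}$. Take $\rho^{3-2^{-j}}=c'\delta$. ∎

### A.4. Proof of Theorem 4.3

Fix a wall. Call a stratum *tight* if $\ell([a,b])=r_{ab}$. Since $\ell([a,b])\le L([a,b])=r_{ab}$, the tight strata generate $\Delta_\ell$. Those with $g=0$ generate $W$.

Write $g([a,b])=h(b)-h(a)$. Let $A$ be the set of endpoints of strata with $g>0$.

**Claim.** No stratum with $g=0$ has both endpoints in $A$.

Otherwise there are strata $[a,b']$ and $[a',b]$ with $h(a')<h(a)=h(b)<h(b')$. Define $\tilde g$ by replacing $h$ with $\mathbb I\{h>h(a)\}$. It vanishes on every stratum with $g=0$, and hence on $W$. So it is a multiple of $g$ on $\mathcal C$. But $\tilde g([a,b'])=1$ and $\tilde g([a',b])=0$, while $g$ is positive on both. This proves the claim.

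Suppose the wall has depth at least two. We show that its depth is infinite. Choose $(u^0,y^0)\in\mathcal P(S_0)$ with support $S_1$. Both components are positive on $S_1\setminus S_0$.

Decompose $u^0$ into tight strata. Each agrees with $0\in W$ outside $S_1$, so each has $\sigma\ell\ge0$ by Lemma A.1. Since $\ell(u^0)=0$, each has $\ell=0$. Those with $g=0$ lie in $Z\cap K$ and are supported in $S_0$. Hence $S_1\setminus S_0\subset A$.

Every stratum supported in $S_1$ has $g\ge0$, since otherwise pairing it with $0\in Z$ gives depth at most one. As $g(y^0)\le0$, any decomposition of $y^0$ uses only strata with $g=0$. By the claim, each $o\in S_1\setminus S_0$ is therefore joined to $S_0$ by a stratum $b^{(o)}$ with $g(b^{(o)})=0$.

Now take any $(u,y)\in\mathcal P(S_1)$. Choose $\lambda$ so large that $u'=u+\lambda u^0$ dominates $y$ on $S_1\setminus S_0$, and put

$$y'=y+\sum_{o\in S_1\setminus S_0}(u'_o-y_o)\,b^{(o)}.$$

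Then $(u',y')\in\mathcal P(S_0)$, so $u+y$ is supported in $S_1$. Thus $S_2=S_1$, and the depth is infinite. This proves the trichotomy.

For the remaining statements, take a wall of positive depth. By Lemma A.1, $Z\cap K$ is generated by strata with zero return. If no return is zero, then $S_0=\emptyset$ and Lemma A.2 applies.

Suppose instead that all pairs are admissible and $S_0\ne\emptyset$. Every stratum supported in $S_0$ has $g\ge0$, as above. Choose $u^*\in Z\cap K\cap M$ with support $S_0$. The independent coupling of its marginals gives positive weight to all these strata, and $g(u^*)=0$. Hence $h$ is constant on $S_0$. Subtract this constant from $h$ and apply Lemma A.2. ∎

## B. Proofs in Section 5

### B.1. Proof of Lemma 5.1

Take any prior, with mean $u$, and shrink it by $\lambda=L(u)_+/\{L(u)_++|L(\nu)|\}$. Its new mean has $L\le0$. Theorem 4.2(a) therefore gives, for the original prior,

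$$\mathbb EL\le C_1L(u)_++CD^\theta.$$

Let $\Phi=C_1\operatorname{conv}(\mathcal L\cup\{0\})$, so that $\max_{\phi\in\Phi}\phi(u)=C_1L(u)_+$. By (2) and $D^\theta\le\delta^\theta(1+D/\delta)$,

$$\sup_{\text{priors}}\ \min_{\phi\in\Phi}\ \mathbb E\big[L(\mu)-\phi(\mu)-C\delta^\theta\{1+H^2(\mu,\bar\mu)/\delta\}\big]\le0.$$

The payoff is affine in each argument and continuous on the compact convex set $\Phi$. Fan's (1953) minimax theorem exchanges the supremum and the minimum. Write the minimizer as $\phi=\gamma f$ and evaluate at point masses. The inequality $f\le L$ holds for all $f\in\operatorname{conv}\mathcal L$. ∎

### B.2. Upper Bound in Theorem 5.2

Let $b(x)$ be the remainder in Lemma 5.1 at $(\mu(x),\bar\mu(x))$. Since $\mathbb EH^2(\mu,\bar\mu)\le4\delta$, we have $\mathbb Eb(X)\lesssim\delta^\theta$. Write $z=f_x(\mu(x))$, so that $z\le L\le\gamma z+b$.

Outside $G$, these inequalities give $z\le2b$ and then $L\le2b$. Hence $(\pi-\hat\alpha)L\le2b$ there.

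On $G$, put $\Psi_x(\pi,q)=\gamma_x(\pi-q)/(1-q+\gamma_xq)$. For $\pi\in\{0,1\}$,

$$(\pi-\hat\alpha)L\le\pi(1-\hat\alpha)\gamma z-(1-\pi)\hat\alpha z+b=z\,\Psi_x(\pi,\hat q)+b.$$

Set $\Psi_x=0$ outside $G$, and let $\Gamma_i=f_{X_i}(\mu_i^{\rm DR})$. These scores are bounded, and

$$|\mathbb E[\Gamma\mid X]-z|\lesssim|\hat e-e|\,\|\hat\mu-\mu\|.$$

By Cauchy–Schwarz, the right side has expectation $O(\delta)$.

Write $\mathbb P_n$ and $\mathbb P$ for sample and population averages. Differentiating the objective of Step 2 from $\hat q$ toward any $\pi\in\Pi$ gives $\mathbb P_n[\Gamma\Psi(\pi,\hat q)]\le0$. Averaging over $\xi$ turns $\hat\pi$ into $\hat\alpha$. So the expected excess loss is at most

$$C\delta^\theta+\mathbb E\sup_{\pi\in\Pi,\ q\in\operatorname{conv}\Pi}(\mathbb P-\mathbb P_n)[\Gamma\Psi(\pi,q)].$$

The maps $(\pi,q)\mapsto\Gamma_i\Psi_{X_i}(\pi,q)$ are uniformly Lipschitz on $[0,1]^2$. For $\kappa$-Lipschitz maps $h_i$ and independent random signs, Maurer's (2016) inequality states that

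$$\mathbb E\sup_F\sum_i\epsilon_ih_i(F(X_i))\le\sqrt2\,\kappa\,\mathbb E\sup_F\sum_{i,k}\epsilon_{ik}F_k(X_i).$$

After symmetrization, it bounds our supremum by $C\mathcal R_n(\Pi)$, since convex hulls preserve Rademacher complexity. Finally, $\mathcal R_n(\Pi)\lesssim\sqrt{d/n}$ for VC classes. ∎

### B.3. Lower Bound in Theorem 5.2

A learner outside $\Pi$ can have negative excess loss, so a testing argument alone does not suffice.

**Lemma B.1.** Let $Q$ be bounded. Suppose two priors have the same mean $u$ and satisfy $\mathbb E\chi^2(\mu,u)\le\delta$. If one has $\mathbb EQ\ge\tau>0$ and the other has $\mathbb EQ\le-\tau$, then $\mathfrak M(n,\delta)\ge\tau/2$ for every $n$.

*Proof.* Let $X$ be uniform, $e=\hat e=1/2$ and $\hat\mu\equiv u$. Write $\mathbb E_0$ for expectation when $\mu\equiv u$, and put $a=\mathbb E_0\int\hat\pi$.

Fix one of the priors, and let $\bar Q=\mathbb EQ$. Choose step functions $\mu^1,\dots,\mu^N$ whose values at $X$ are independent copies of this prior. Each defines an admissible instance.

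Let $\Lambda_k$ be the sample likelihood ratio of instance $k$ against $\mu\equiv u$. The ratio for one observation is $\mu^k(X)_O/u_O$. Consequently,

$$\mathbb E_0\Lambda_k\Lambda_{k'}=1\quad(k\ne k'),\qquad\mathbb E_0\Lambda_k^2\le(1+\delta/2)^n.$$

Thus $N^{-1}\sum_k\Lambda_k\to1$ in $L^2$ as $N\to\infty$.

Write $\int\hat\pi\,Q(\mu^k)=\bar Q\int\hat\pi+c_k$. The functions $Q(\mu^k)-\bar Q$ are orthogonal, so Bessel's inequality gives $\sum_kc_k^2\le\|Q\|_\infty^2$. By Cauchy–Schwarz,

$$\Big|\frac1N\sum_k\mathbb E_0\Lambda_kc_k\Big|\le\|Q\|_\infty\sqrt{(1+\delta/2)^n/N}\to0.$$

The learner's expected value, averaged over $k$, therefore tends to $a\bar Q$. Compare it with always treating under the first prior and never treating under the second. The worst-case excess loss is at least $\tau\max(1-a,a)$. ∎

Take the prior of Theorem 4.2(b) and shrink it by $c\delta^\theta$, with $c$ small. Then $\mathbb EL\gtrsim\delta^\theta$ and $-L(\mathbb E\mu)\gtrsim\delta^\theta$. Applying Lemma B.1 to this prior and the point mass at its mean gives $\mathfrak M\gtrsim\delta^\theta$.

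For the other term, let $X$ be uniform on $d$ points shattered by $\Pi$. Let $u\in M$ be an interior zero of $L$, and set $\hat\mu\equiv u$ and $e=\hat e=1/2$. At each point, choose $\mu=u\pm\lambda(u-\nu)$ with $\lambda=c\sqrt{d/n}$. For small $c$, the $\chi^2$ error is at most $d/n\le\delta$.

By convexity, $L$ has the chosen sign and magnitude at least $\lambda|L(\nu)|$. Each wrong decision thus costs $\gtrsim\lambda/d$ relative to the best policy in $\Pi$. Sample laws that differ in one sign have KL divergence $O(n\lambda^2/d)\le1/2$. By Pinsker's inequality, under uniform signs each decision is wrong with probability at least $1/4$. Summing gives $\mathfrak M\gtrsim\sqrt{d/n}$. ∎

### B.4. Proof of Proposition 5.3

The case $j=0$ follows from Section B.3. Otherwise, take $z\in M\cap\operatorname{ri}W$ on an active wall. Lemma A.1 gives $L(z)\ne0$.

Choose a direction $h$ parallel to $M$ with $g(h)\ne0$. The uniform prior on $z\pm c\sqrt\delta\,h$ has mean $\chi^2$ error at most $\delta$, and $\mathbb EL=L(z)+\tau$ with $\tau\asymp\sqrt\delta$. Fix $z'\in M$ with $L(z')L(z)<0$. For small $c$, some $\lambda\in(0,1)$, bounded away from zero, solves

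$$\lambda\{L(z)+\tau/2\}+(1-\lambda)L(z')=0.$$

Run the construction of Lemma B.1 on $[0,\lambda]$, and set $\mu=\hat\mu=z'$ elsewhere. Always treating has value $\lambda\tau/2$ in each perturbed instance and $-\lambda\tau/2$ in the unperturbed one. The average likelihood ratio again tends to one. Any rule for choosing a constant policy therefore has worst-case excess loss at least $\lambda\tau/4$. ∎

## C. Proofs in Section 6

### C.1. Proof of Theorem 6.1

**Parts (a) and (b).** Take never-treat with $s>0$. By (1), there are two cells, $g=\pm s(p-m)$, and $W$ is generated by $l_1,l_3,l_4,l_5$. Fix an active wall. If these four returns have both signs, Lemma A.1 forces depth zero.

Suppose $r_3=r_1r_4r_5=0$. Then $S_0$ contains both control outcomes and the treated outcome 01, and hence both endpoints of $l_2$. Write an interior $u\in Z$ as a strictly positive combination of the six strata. Removing its $l_2$ component makes $p-m$ negative, while adding enough $l_2$ makes it positive. Both changes are supported in $S_0$, so the depth is zero.

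In the remaining cases, $S_0$ consists of the endpoints of the zero-return strata among $l_1,l_3,l_4,l_5$. If $r_3\ne0$, then $p-m$ uses no coordinate in $S_0$. If $r_3$ is the only zero, the same is true of the representation

$$p-m=\mu_0(00)-\mu_1(00)-\mu_1(10)-\mu_1(11).$$

Lemma A.2 gives infinite depth in both cases.

Relabeling $I(1)$ as $1-I(1)$ exchanges $l_k$ with $l_{k+3}$ for $k\le3$ and reverses the sign of $s$. Together with $r\mapsto-r$, this covers the other cases.

**Part (c).** For the upper bound, project $\hat\mu(x)$ onto $M$ and treat when $Q$ is positive there. Since $Q$ is Lipschitz, the excess loss is $O(\sqrt\delta)$.

For the lower bound, (1) gives

$$F:=L+U=\text{affine}+s\{(p-m)_+-(m-q)_+\}.$$

Let $\Sigma$ be the set of interior points of $M$ with $p=m$ or $q=m$. It is connected, since both sections contain the uniform mixture $z$ of the strata. Its closure contains all six strata, where $F=2r_k$. So $F$ takes both signs on $\Sigma$.

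We claim that $F$ takes both signs in every neighborhood of some $u\in\Sigma$. If $F$ vanishes on an open set, it vanishes on one of its four linear regions, and hence at $z$. Since $F$ is affine along segments from $z$, we can take $u=z$. Otherwise the closures of $\{F>0\}$ and $\{F<0\}$ cover $M$, and connectedness gives a point of $\Sigma$ in both.

At $u$ we have $F=0$ and $U>L$, so $Q=F$ nearby. Thus $Q(u+h)=\phi(h)$ for small $h$, where $\phi$ is positively homogeneous and takes both signs. The functions $p-m$ and $m-q$ have independent gradients, and at least one vanishes at $u$. Hence $\kappa=\phi(h)+\phi(-h)\ne0$ for some $h$.

Choose $h'$ with $\phi(h')=-\kappa/2$. The uniform priors on the lists $u+\rho(h,-h,h')$ and $u+\rho(0,0,h')$ have equal means and mean $\chi^2$ error $O(\rho^2)$. Their values of $\mathbb EQ$ are $\pm\rho\kappa/6$. Apply Lemma B.1 with $\rho=c\sqrt\delta$. ∎

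### C.2. Proof of Theorem 6.2

The returns equal $\ell+\mathbb I\{(O(0),O(1))=(000,010)\}$, where

$$\ell=2\{Y(1)-Y(0)\}+Y'(1)-Y'(0)+\mathbb I\{O(1)\in\{000,100\}\}-\mathbb I\{O(1)=110\}$$

is linear in the marginals. Put $g=\mu_0(010)-\mu_1(010)$.

The share of $[000,010]$ is at least $g_-$. This bound is attained, because $[000,010]+[010,b]$ can always be exchanged for $[010,010]+[000,b]$. Hence $L=\ell+g_-$, and Assumption 3.1 holds.

The cell $\{g\le0\}$ is generated by strata with nonnegative returns. Those with zero return avoid the control outcome 000, so this cell has no interior zero of $L$. The only active wall is therefore $(\ell,\ell-g)$.

For this wall, $S_0$ consists of the endpoints of the five zero entries in the table. It contains 010 and 001 in both arms. It omits control 000 and treated 110.

Let $\phi=\mu_0(000)-\mu_1(110)$. Checking the strata gives:

| Strata | $-g$ | $\phi$ | $\ell$ |
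|---|---|---|---|
| $[000,110]$ | 0 | 0 | 1 |
| other $[000,b]$ | $\le1$ | 1 | $\ge1$ |
| $[010,110]$ | −1 | −1 | −1 |
| all others | $\le0$ | 0 | $\ge0$ |

Thus $-g\le\phi\le\ell$ on $\mathcal C$. For $(u,y)\in\mathcal P(S_0)$,

$$-g(y)\le\phi(y)=\phi(u)\le\ell(u)=0.$$

So the depth is positive.

The vectors $u=[010,110]+[000,001]$ and $y=[000,110]$ form a pair in $\mathcal P(S_0)$. Hence $S_1$ contains control 000. Then $(0,[000,010])\in\mathcal P(S_1)$, and its second component has $g=-1$. The depth is one, and Theorem 5.2 gives the rate. ∎

### C.3. Proof of Theorem 6.3

Theorem 6.1 supplies depths $0$ and $\infty$. For $1\le j<\infty$, take one control outcome and treated outcomes $c_k^\pm$, $0\le k\le j$. Put

$$v_k=\mu(c_k^+)+\mu(c_k^-),\qquad t_k=\mu(c_k^+)-\mu(c_k^-).$$

Define $M$ by $0\le t_0\le v_1$ and, for $1\le k<j$,

$$t_k\ge0,\qquad v_{k+1}\le t_k+v_1-t_0.$$

Let $\ell=\sum_{k=0}^jt_k$, $g=v_1-t_0-t_j$ and $L=\ell+g_-$.

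To check Assumption 3.1, work in $\mathcal C$ and set all $v_k=1$. Taking all $t_k=1$ gives $g<0<L$. Taking $t_j=-1$ and the other $t_k=0$ gives $L<0<g$.

On $\{g\le0\}$ we have $L\ge\ell\ge v_1$. So the only active wall is $(\ell,\ell-g)$. Also $v_1=0$ on $Z\cap K$, which forces $v_2=\dots=v_j=0$. Hence $S_0$ consists of the control outcome and $c_0^\pm$.

We show by induction that, for $k\le j$, the set $S_k$ consists of the control outcome and $c_0^\pm,\dots,c_k^\pm$. Let $k<j$ and $(u,y)\in\mathcal P(S_k)$. Then

$$0\ge t_j(u)=t_j(y)\ge v_1(y)-t_0(y)\ge0.$$

It follows that $g(y)=0$, $t_0(y)=v_1(y)$, and $t_i(u)=0$ for every $i$. For $k<i<j$, we obtain $t_i(y)=0$ and hence $v_{i+1}(y)=v_{i+1}(u)=0$. So only $c_{k+1}^\pm$ can be added.

Both are added, as the following pair shows. In both vectors, set $v_i=1$ for $i\le k+1$ and $v_i=0$ otherwise. Set all $t_i(u)=0$, and set $t_i(y)=\mathbb I\{i\le k\}$. This pair lies in $\mathcal P(S_k)$.

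Finally, $S_j$ contains every outcome, so $\mathcal P(S_j)$ contains a pair with $g(y)<0$. The depth is exactly $j$. ∎
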